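\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{set}[thm]{Setting}

\newcommand{\vip}{\vskip.2cm}
\newcommand{\e}{\varepsilon}
\newcommand{\rd}{{\mathbb{R}^d}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title[The price of an unbounded support]
{Empirical measures in Wasserstein distance: the exact price of an unbounded support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the largest expected transport cost of order $p<d/2$ between a law on $\mathbb{R}^d$ and its
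empirical measure under a moment constraint and under a support constraint. Above the critical moment,
their ratio converges to an explicit limit, the same for all norms. At the critical moment we find its exact
growth. For $1\leq p\leq d/3$, the limiting ratio can be inserted in Fournier's explicit bounds, for every sample size.
\end{abstract}

\subjclass[2020]{60F25, 49Q22, 65C05}
\keywords{Empirical measure, Optimal transportation, Sharp constants, Carlson-Levin inequality}
\maketitle

\section{Introduction}

Fix a norm $|\cdot|$ on $\rd$, with closed unit ball $B$, and write $\cP(E)$ for the set of probability measures
on $E\subset\rd$. Given $\mu\in\cP(\rd)$, let $\mu_N=N^{-1}\sum_{k=1}^N\delta_{X_k}$, where the $X_k$ are
independent with law $\mu$. For $p,q>0$, put
$$
\cT_p(\mu,\nu)=\inf_\pi\int|x-y|^p\pi(\dd x,\dd y)\qquad\hbox{and}\qquad\cM_q(\mu)=\int|x|^q\mu(\dd x),
$$
where $\pi$ runs over the couplings of $\mu$ and $\nu$.

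\vip
When $p<d/2$ and $q>dp/(d-p)$, a moment of order $q$ ensures that $\E[\cT_p(\mu_N,\mu)]=O(N^{-p/d})$, see
Dereich-Scheutzow-Schottstedt \cite{dss} and Fournier-Guillin \cite{fg}. For the $\ell^m$ norms, Fournier
\cite[Theorem 1-(iii)]{f} made this explicit, in the form
\begin{equation}\label{four}
\E[\cT_p(\mu_N,\mu)]\leq 2^p\frac{\kappa^{(m)}_{d,p}}{N^{p/d}}[\cM_q(\mu)]^{p/q}\,\theta^{(m)}_{d,p,q}.
\end{equation}
Here $2^p\kappa^{(m)}_{d,p}$ is his constant for laws carried by $B$, and $\theta^{(m)}_{d,p,q}>1$ is the price
paid for an unbounded support. This price is high: for $p=1$, $q=2$ and the maximum norm, it is about $11$ if $d=3$,
and still about $5$ if $d=100$. It also destroys the monotonicity in $p$ of the resulting bound on the Wasserstein
distance, which is singled out in \cite{f} as the main weakness of that work.

\vip
We ask whether the product form of \eqref{four} belongs to the problem or only to its proof. {\it By what factor
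does the worst case really increase when a support constraint is relaxed to a moment constraint?} We show that,
as $N\to\infty$, this factor tends to
\begin{equation}\label{Theta}
\Theta_{d,p,q}=\Big[\frac{\sigma^\sigma}{u^u(\sigma-u)^{\sigma-u}}\,
\frac{\Gamma(u+1)\Gamma(\sigma-u)}{\Gamma(\sigma)}\Big]^{p/d},\qquad\hbox{where}\quad
\sigma=\frac{d-p}p,\quad u=\frac dq,
\end{equation}
whatever the norm, although we can compute neither of the two worst cases. We also show that if $1\leq p\leq d/3$,
then \eqref{four} holds {\it for every $N$} with $\Theta_{d,p,q}$ in place of $\theta^{(m)}_{d,p,q}$. The two prices
above become $1.94$ and $1.03$, and monotonicity in $p$ is restored. Finally, we settle the critical moment
$q=dp/(d-p)$, which is excluded from \cite{dss,fg,f}: the factor is then equivalent to $(\sigma\log N)^{p/d}$.

\vip
Explicit constants on the cube were given before \cite{f} by Kloeckner \cite{k2}, for $p=1$. Bounds under
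tail conditions, with constants that are not optimized, are due to Dedecker-Merlev\`ede \cite{dm}, Lei \cite{l} and
Staudt-Hundrieser \cite{sh}. See also Seeger \cite{s} for deterministic approximations, and Boedihardjo \cite{bo} for
estimates of the worst case on a compact metric space in terms of covering numbers. Under a moment condition, we know of no
explicit bound improving on \eqref{four}, and of no exact asymptotics for the worst case.

\vip
The value \eqref{Theta} can be guessed from the results on a {\it fixed} law with density $f$, for which
$N^{p/d}\E[\cT_p(\mu_N,\mu)]$ is asymptotically comparable to $\int f^{1-p/d}$, see Dobri\'c-Yukich \cite{dy},
Barthe-Bordenave \cite{bb} and \cite{dss}. The maximum of this integral under a moment constraint is given by the
inequality of Carlson \cite{c} and Levin \cite{le}, see also Lutwak-Yang-Zhang \cite{lyz}. However, the worst
law depends on $N$ and may have a structure at scale $N^{-1/d}$ that changes the constant, see
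Subsection \ref{comm}. The main step of our asymptotic result is to show that copies of such an unknown law can be
placed side by side, with almost no empty space, without lowering the cost.

\vip
Nested partitions and decompositions into shells are the tools of \cite{dss,fg,f}, subadditivity
is used as in \cite{bb,dss}, and bottom-up matching on a tree is classical, see Kloeckner \cite{k1}.
The random shift of a geometric sequence in Section \ref{choice} is a standard device of randomized algorithms.

\section{Main results}

\subsection{Notation}
We write $\lambda$ for the Lebesgue measure and set, for $p\in(0,d)$,
$$
\alpha=\frac pd,\qquad\sigma=\frac{d-p}p,\qquad\tau=\frac{dp}{d-p},\qquad\hbox{so that}\quad
\alpha\sigma=1-\alpha=\frac p\tau\quad\hbox{and}\quad\sigma\tau=d.
$$
The two worst cases to be compared are
$$
\cE_{N,q}=\sup\big\{\E[\cT_p(\mu_N,\mu)]:\cM_q(\mu)\leq1\big\}\quad\hbox{and}\quad
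\cE_{N,\infty}=\sup\big\{\E[\cT_p(\mu_N,\mu)]:\mu\in\cP(B)\big\}.
$$
To recall the constants of \eqref{four}, put
$$
\kappa(A,D,r)=\Big(\frac{Dr}2\Big)^p\Big(\frac A4\Big)^{\alpha}\frac{(1-r^{-d/2})^{1-2\alpha}}{1-r^{p-d/2}}.
$$
Then $\kappa^{(\infty)}_{d,p}=\kappa(1,2,2)$ and, for $m\in[1,\infty)$,
$\kappa^{(m)}_{d,p}=\min_{r\geq2}\kappa(2^{-d}K^{(m)}_d,4r/(r-1),r)$. Here $K_d^{(m)}\geq1$ is the least constant
such that, for each $\e\in(0,1]$, the open unit ball of $\ell^m$ is covered by at most $K_d^{(m)}\e^{-d}$ open balls of
radius $\e$ centered in it.

\subsection{A bound for every sample size}
Set $\chi=1$ if $p\leq d/3$, and also if $m=\infty$ and $d\leq7$. Otherwise set $\chi=e^{1/12}<1.09$. In particular,
for the maximum norm, $\chi=1$ in all dimensions $d>2p$ when $p=1$ or $p=2$.

\begin{thm}\label{t1}
Endow $\rd$ with the $\ell^m$ norm, $m\in[1,\infty]$. Let $1\leq p<d/2$, $\mu\in\cP(\rd)$ and $N\geq1$.
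\vip
(i) If $q>\tau$, then
$$
\E[\cT_p(\mu_N,\mu)]\leq2^p\frac{\chi\kappa^{(m)}_{d,p}}{N^{p/d}}[\cM_q(\mu)]^{p/q}\,\Theta_{d,p,q}.
$$

(ii) At the critical moment,
$$
\E[\cT_p(\mu_N,\mu)]\leq\frac{2^p}{N^{p/d}}[\cM_\tau(\mu)]^{p/\tau}
\Big(1+(\chi\kappa^{(m)}_{d,p})^{1/p}\big[e\sigma\log(1+\sigma N)\big]^{1/d}\Big)^p.
$$
\end{thm}

Proposition \ref{weight} below gives a version for any radial weight, for instance an exponential moment.

\subsection{The exact price}

\begin{thm}\label{t2}
Endow $\rd$ with any norm, let $0<p<d/2$, and let $N\to\infty$.
\vip
(i) The sequence $N^{p/d}\cE_{N,\infty}$ has a limit $b\in(0,\infty)$.
\vip
(ii) For each $q>\tau$, we have $\cE_{N,q}/\cE_{N,\infty}\to\Theta_{d,p,q}$.
\vip
(iii) For each sequence $q=q_N$ tending to $\tau$,
$$
\frac{\cE_{N,q}}{\cE_{N,\infty}}\sim\Big(\int_1^{N^{d/q}}t^{-q/\tau}\dd t\Big)^{p/d}.
\qquad\hbox{In particular,}\quad\cE_{N,\tau}\sim b\Big(\frac{(d-p)\log N}{pN}\Big)^{p/d}.
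$$
\end{thm}

\subsection{Comments}\label{comm}
We do not claim that $\kappa^{(m)}_{d,p}$ is optimal. The two theorems say that, when $\chi=1$ and $N\to\infty$,
Theorem \ref{t1}-(i) overestimates the worst case by exactly the same factor as the compact bound of \cite{f} does.

\vip
By Lemma \ref{cl} below, $\Theta_{d,p,q}^{1/p}$ is the largest value of the norm of $(\lambda(B)f)^{-1/d}$ in $L^p(f\dd x)$,
among the densities $f$ with $\int|x|^qf\leq1$. Hence it is nondecreasing in $p$. So is $(\kappa^{(m)}_{d,p})^{1/p}$, as
noted in \cite{f}, and thus so is their product.

\vip
For fixed $q>p$, Stirling's formula gives $\Theta_{d,p,q}=1+(p\log d)/(2d)+O(1/d)$ as $d\to\infty$. As $q\downarrow\tau$, we have
$\Theta_{d,p,q}\sim(\tau/(q-\tau))^{p/d}$. On the other side of the threshold, Theorem \ref{t2}-(iii) and a diagonal
argument show that the lower and upper limits in $N$ of $N^{1-p/q}\cE_{N,q}$ are both equivalent to
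$b(\tau/(\tau-q))^{p/d}$ as $q\uparrow\tau$. The constants of \cite[Theorems 1 and 2]{f} grow like $1/|q-\tau|$.

\vip
Some lower bound on $p$ is needed in Theorem \ref{t1}. Take $m=\infty$, $N=1$, $q=2p$, and let $\mu$ be the average of
$\delta_0$ and the uniform law on $B$. As $p\to0$, the left side of (i) tends to $3/4$, and the right side to
$2^{-1/2}<3/4$.

\vip
The uniform law need not be the worst one, even asymptotically. For the maximum norm, let $\mu$ be uniform on the grid
$\{0,1/k,\dots,(k-1)/k\}^d$ and let $N=\lceil\alpha k^d\rceil$. The mass of each atom missed by the sample travels at
least $1/k$, so that
\begin{equation}\label{grid}
N^\alpha\E[\cT_p(\mu_N,\mu)]\geq N^\alpha k^{-p}(1-k^{-d})^N\longrightarrow(\alpha/e)^\alpha\qquad\hbox{as $k\to\infty$}.
\end{equation}
For $p=1$ and $d$ large, this is close to $1$. The corresponding constant for the uniform law on $[0,1]^d$
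is close to $1/2$, by Talagrand \cite{t}.

\subsection{Numerical values}
We compare the two factors for the maximum norm, rounding to two decimals.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
&$d=3$&$d=4$&$d=6$&$d=10$&$d=100$\\\hline
$\theta^{(\infty)}_{d,1,2}$&$10.78$&$8.17$&$6.82$&$6.06$&$5.18$\\\hline
$\Theta_{d,1,2}$&$1.94$&$1.61$&$1.39$&$1.24$&$1.03$\\\hline
\end{tabular}
\vskip.1cm
{\small{\sc Table 1.} The case $p=1$, $q=2$.}
\vip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
&$d=5$&$d=6$&$d=8$&$d=12$&$d=100$\\\hline
$(\theta^{(\infty)}_{d,2,4})^{1/2}$&$3.99$&$3.24$&$2.78$&$2.50$&$2.17$\\\hline
$(\Theta_{d,2,4})^{1/2}$&$1.56$&$1.39$&$1.27$&$1.18$&$1.03$\\\hline
\end{tabular}
\vskip.1cm
{\small{\sc Table 2.} The case $p=2$, $q=4$.}
\end{center}

For instance, if $d=4$, we get $\E[\cT_1(\mu_N,\mu)]\leq7.9\,[\cM_2(\mu)]^{1/2}N^{-1/4}$, where \eqref{four} has a
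constant close to $40$.

\subsection{The planar case}
We do not treat $p\geq d/2$ in general, but the method covers the classical matching problem in the plane.

\begin{thm}\label{t3}
Let $d=2$, $p=1$, $q>2$ and $u=2/q$. For any norm,
$$
\lim_{N\to\infty}\frac{\cE_{N,q}}{\cE_{N,\infty}}=\Theta_{2,1,q}
=\Big[\frac{\pi u}{u^u(1-u)^{1-u}\sin(\pi u)}\Big]^{1/2}.
$$
\end{thm}

\subsection{Plan of the paper}
Section \ref{vari} recalls the variational meaning of $\Theta_{d,p,q}$. For Theorem \ref{t1}, we bound the cost along
an arbitrary family of shells in Section \ref{shells}, estimate a series in Section \ref{series}, and choose the shells in
Section \ref{choice}. Sections \ref{upper} and \ref{lower} give matching upper and lower bounds along a family of cubes.
Theorems \ref{t2} and \ref{t3} are deduced in Sections \ref{conc} and \ref{plane}.

\section{The Carlson-Levin constant}\label{vari}

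We often use that $\int_\rd F(|x|^d)\dd x=\lambda(B)\int_0^\infty F(t)\dd t$. The following lemma is classical
\cite{c,le,lyz}.

\begin{lem}\label{cl}
Let $p\in(0,d)$, $q>\tau$ and $w_*(x)=1-\tau/q+(\tau/q)|x|^q$. Then
$$
\max\Big\{\int f^{1-\alpha}:f\geq0,\ \int f=1,\ \int|x|^qf\leq1\Big\}=\Big(\int w_*^{-\sigma}\Big)^\alpha
=\lambda(B)^\alpha\Theta_{d,p,q},
$$
and the maximum is attained by the density $f_*$ proportional to $w_*^{-\sigma-1}$.
\end{lem}

\begin{proof}
Put $u=d/q$ and $c=\tau/q=u/\sigma$. For $j\geq0$ and $s>u+j$, the Beta integral gives
$$
\int|x|^{jq}w_*^{-s}\dd x=\lambda(B)\,u\,(1-c)^{u+j-s}c^{-u-j}\frac{\Gamma(u+j)\Gamma(s-u-j)}{\Gamma(s)}.
$$
With $(j,s)=(0,\sigma)$, this is the second equality. With $s=\sigma+1$ and $j=0,1$, it shows that $\int|x|^qf_*=1$,
whence $\int w_*f_*=1$. Finally, $\int f^{1-\alpha}\leq(\int w_*f)^{1-\alpha}(\int w_*^{-\sigma})^\alpha$ by H\"older's
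inequality, with equality for $f_*$.
\end{proof}

\section{A bound along a family of shells}\label{shells}

In Sections \ref{shells}, \ref{series} and \ref{choice}, we work under the following assumptions.

\begin{set}\label{st}
(a) We fix a norm, an exponent $1\leq p<d/2$, and constants $A>0$, $D\geq2$ and $r\geq2$.
\vip
(b) For each $k\geq1$, the open unit ball has nested Borel partitions $\cQ_{k,1},\dots,\cQ_{k,k}$, each refining the
previous one, where $\cQ_{k,\ell}$ has at most $Ar^{d\ell}$ cells, all of diameter at most $Dr^{-\ell}$.
\vip
(c) For $\delta>0$, let $\ell(\delta)$ be the integer $\ell\in\zz$ with $Dr^{-\ell}\leq\delta<Dr^{1-\ell}$, and let
$M(\delta)=Ar^{d\ell(\delta)}$. We require that $M(\delta)\geq1$ for all $\delta<4$.
\vip
(d) We write $\kappa=\kappa(A,D,r)$. We set $\chi=1$ if $p\leq d/3$ or $r^d\leq144$, and $\chi=e^{1/12}$ otherwise.
\end{set}

For the maximum norm, dyadic cubes give (b) with $(A,D,r)=(1,2,2)$, and (c) holds because $\ell(\delta)\geq0$ for
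$\delta<4$. For the other $\ell^m$ norms, (b) holds with any $r\geq2$, $A=2^{-d}K_d^{(m)}$ and $D=4r/(r-1)$: this is
\cite[Lemma 11]{f}, which is credited there to Le Gouic. Then (c) holds because $\ell(\delta)\geq1$ for $\delta<4$.

\vip
Define $\phi(t)=e^{-t}$ for $t\in[0,1/2]$ and $\phi(t)=(2et)^{-1/2}$ for $t\geq1/2$. This function is decreasing, the map
$t\mapsto t\phi(t)$ is $C^1$ and concave, and
\begin{equation}\label{phi}
\phi(t)\leq\min\big\{1,\ (\alpha/(et))^\alpha,\ (2et)^{-1/2}\big\},
\end{equation}
since for $\gamma\in(0,1/2]$, the function $t^\gamma\phi(t)$ attains its maximum at $t=\gamma$.

\begin{lem}\label{bin}
If $S$ is binomial with mean $t$, then $\frac12\E|S-t|\leq t\phi(t)$.
\end{lem}

\begin{proof}
A Bernoulli variable is dominated in the convex order by a Poisson variable with the same mean, and this order is stable
under independent sums. Hence, for $P$ Poisson with mean $t$ and $k=\lfloor t\rfloor$,
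$$
\tfrac12\E|S-t|\leq\tfrac12\E|P-t|=\E[(t-P)_+]=t\,e^{-t}t^k/k!.
$$
This settles the case $t\leq1/2$. For the other case, we recall a known bound on Poisson weights. We have
$e^{-t}t^{k+1/2}/k!\leq c_k:=((k+1/2)/e)^{k+1/2}/k!$, and
$\log(c_{k+1}/c_k)=\int_{k+1/2}^{k+3/2}\log s\,\dd s-\log(k+1)\leq0$. Thus $c_k\leq c_0=(2e)^{-1/2}$.
\end{proof}

In the next bound, no separate term accounts for the mass exchanged between shells.

\begin{prop}\label{sh}
Let $\mu$ be carried by finitely many disjoint Borel sets $G_j\subset\rho_jB$, of masses $m_j>0$. Then
$$
\E[\cT_p(\mu_N,\mu)]\leq\sum_j\rho_j^pm_j\Psi(Nm_j),\qquad\hbox{where}\quad
\Psi(n)=\int_0^\infty\phi\Big(\frac n{M(\delta)}\Big)p\delta^{p-1}\dd\delta.
$$
\end{prop}

\begin{proof}
Enlarging the $\rho_j$ slightly, we may assume that $G_j$ lies in the open ball of radius $\rho_j$. Fix $k\geq1$ and
put $\delta_0=Dr^{-k}\max_j\rho_j$. For $\delta\geq\delta_0$, define a partition $\cR_\delta$ of $\bigcup_jG_j$ as follows.
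The sets $G_j$ with $2\rho_j\leq\delta$ are merged into one central cell. Each other $G_j$ is cut into the sets
$G_j\cap\rho_jF$, for $F\in\cQ_{k,\ell(\delta/\rho_j)}$; note that $1\leq\ell(\delta/\rho_j)\leq k$.
The cells of $\cR_\delta$ have diameter at most $\delta$. As $\delta$ grows, $\cR_\delta$ gets coarser, changes finitely
many times, and ends up trivial.

\vip
We couple $\mu_N$ and $\mu$ by going through these partitions from the finest to the coarsest, matching inside each cell
as much of the remaining mass as possible. Once $\cR_\delta$ has been treated, the unmatched mass is
$V_\delta=\frac12\sum_{C\in\cR_\delta}|\mu_N(C)-\mu(C)|$. Hence
$$
\cT_p(\mu_N,\mu)\leq\delta_0^p+\int_{\delta_0}^\infty V_\delta\,p\delta^{p-1}\dd\delta.
$$
If $2\rho_j>\delta$, the cells of $G_j$ contribute at most $m_j\phi(Nm_j/M(\delta/\rho_j))$ to $\E[V_\delta]$, by
Lemma \ref{bin}, the concavity of $t\phi(t)$ and the monotonicity of $\phi$. Passing to the complement, the central cell
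contributes at most
$$
\frac12\sum_{j:2\rho_j>\delta}\E|\mu_N(G_j)-m_j|\leq\sum_{j:2\rho_j>\delta}m_j\phi(Nm_j).
$$
Letting $k\to\infty$, we get
$$
\E[\cT_p(\mu_N,\mu)]\leq\sum_j\rho_j^pm_j\Big[\int_0^2\phi\Big(\frac{Nm_j}{M(\delta)}\Big)p\delta^{p-1}\dd\delta
+2^p\phi(Nm_j)\Big].
$$
Since $p\geq1$, we have $2^p\leq4^p-2^p$. By Setting \ref{st}-(c), the last term in the bracket is thus at most
$\int_2^4\phi(Nm_j/M(\delta))p\delta^{p-1}\dd\delta$.
\end{proof}

\section{Estimate of a series}\label{series}

\begin{lem}\label{ser}
For all $n>0$, we have $\Psi(n)\leq2^p\chi\kappa\,(c_\sigma n)^{-\alpha}$, where $c_\sigma=\frac e2e^{1/(6\sigma)}$.
\end{lem}

\begin{proof}
{\it Step 1.} Put $z=2\alpha\in(0,1)$ and $x=r^{-d/2}$, as well as
$$
a=x^z=r^{-p}\leq\frac12,\qquad s=x^{1-z},\qquad S_0=\frac{1-x}{1-s}=1+\frac{(1-a)s}{1-s},\qquad
\eta=\frac\alpha{6\sigma}=\frac{z^2}{12(2-z)}.
$$
Fix $c\in[0,\log(1/z)]$, and let $g=e^{-\alpha c}\geq z^\alpha$ and $G(y)=\min\{y^\alpha,g,y^{\alpha-1/2}\}$. By \eqref{phi},
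$$
\Psi(n)=(Dr)^p(1-a)\sum_{\ell\in\zz}r^{-p\ell}\phi\Big(\frac n{Ar^{d\ell}}\Big)
\leq(Dr)^p\Big(\frac A{2en}\Big)^\alpha S\Big(\frac{2en}A\Big),
$$
where $S(y)=(1-a)\sum_{\ell\in\zz}G(yr^{d\ell})$. Since $2^p\kappa=(Dr)^p(A/4)^\alpha S_0(1-x)^{-z}$ and
$(1-x)^{-z}\geq e^{zx}$, it is enough to find $c$ such that
\begin{equation}\label{goal}
\sup S\leq\chi S_0e^{zx-\eta}.
\end{equation}

{\it Step 2.} The formula for $G$ changes at $y_1=e^{-c}$ and $y_2=e^{cz/(1-z)}$. The function $t\mapsto S(e^t)$ is
continuous, has period $d\log r$, and is convex between consecutive points congruent to $\log y_1$ or $\log y_2$. Hence
$\sup S=\max\{S(y_1),S(y_2)\}$. Separating $\ell<0$, $\ell=0$ and $\ell>0$, we have
$$
S(y)\leq ay^\alpha+(1-a)g+\frac{(1-a)s}{1-s}y^{\alpha-1/2}.
$$
Using that $y_1^\alpha=y_2^{\alpha-1/2}=g$, that $(1-a)/(1-s)\leq S_0$ and that $S_0\geq1$, we deduce that
\begin{equation}\label{sup}
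\sup S\leq gS_0\Big(1+\max\big\{s(e^{c/2}-1),\ a(e^{cz/(2-2z)}-1)\big\}\Big).
\end{equation}

{\it Step 3.} The choice $c=0$ gives $\sup S\leq S_0$. Since $\eta\leq z/12$, this proves \eqref{goal} if
$\chi=e^{1/12}$. It also proves it whenever $zx\geq\eta$, and in particular if $r^d\leq144$.

\vip
There remains the case where $z\leq2/3$ and $zx<\eta$. Then $\eta\leq z^2/16$ and $x\leq z/16\leq1/24$. We choose
$c=2/5<\log(3/2)$, so that $g=e^{-z/5}$. It suffices to check that both terms of the maximum in \eqref{sup} are at most
$z(1/5-z/16)$, a quantity which exceeds $0.158z$.

\vip
For the first term, $s\leq z\cdot z^{-z}16^{z-1}\leq e^{1/e}16^{-1/3}z<0.58z$, whence $s(e^{1/5}-1)<0.13z$.
The second term is at most $az/(4-4z)$, because $e^v-1\leq5v/4$ on $[0,2/5]$. If $z\leq1/4$, this is at most
$z/6<z(1/5-1/64)$. If $z\in[1/4,2/3]$, then $a\leq24^{-z}\leq0.61(1-z)$, where by convexity only the endpoints need
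checking. The second term is then at most $0.153z$.
\end{proof}

\section{Choice of the shells and proof of the explicit bounds}\label{choice}

We cut along randomly shifted level sets of the weight. This costs at most the factor $c_\sigma^\alpha$ gained in Lemma \ref{ser}.

\begin{prop}\label{weight}
Adopt Setting \ref{st}. Let $w(x)$ be a positive, continuous and nondecreasing function of $|x|$. For all
$R>0$, $\mu\in\cP(\rd)$ and $N\geq1$,
$$
\E[\cT_p(\mu_N,\mu)]^{1/p}\leq2\Big[\frac{\chi\kappa}{N^\alpha}\Big(\int w\,\dd\mu\Big)^{1-\alpha}W_R^\alpha\Big]^{1/p}
+2\Big[\int_{|x|>R}|x|^p\dd\mu\Big]^{1/p},
$$
where $W_R=\lambda(B)^{-1}\int_{RB}w^{-\sigma}\dd x$.
\end{prop}

\begin{proof}
Moving to the origin the mass of $\mu$ and the sample points lying outside $RB$ does not increase $\int w\,\dd\mu$. By the
triangle inequality for $\cT_p^{1/p}$ and Minkowski's inequality, it changes the left side by at most the last term.
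So we may assume that $\mu\in\cP(RB)$.

\vip
Let $L=2/\sigma$, let $U$ be uniform on $[0,1]$, and put $v_j=e^{L(j+U)}$ for $j\in\zz$. Denote by $\rho(v)$ the radius of
the ball $\{x\in RB:w(x)\leq v\}$, with $\rho(v)=0$ if it is empty. The sets $G_j=\{x\in RB:v_{j-1}<w(x)\leq v_j\}$
satisfy $G_j\subset\rho(v_j)B$, and finitely many are nonempty. Put $m_j=\mu(G_j)$. By Proposition \ref{sh} and
Lemma \ref{ser}, for each value of $U$,
$$
\E[\cT_p(\mu_N,\mu)]\leq\frac{2^p\chi\kappa}{(c_\sigma N)^\alpha}\sum_j\rho(v_j)^pm_j^{1-\alpha}
=\frac{2^p\chi\kappa}{(c_\sigma N)^\alpha}\sum_j\big(\rho(v_j)^dv_j^{-\sigma}\big)^\alpha(v_jm_j)^{1-\alpha}.
$$
Averaging over $U$, we have
$$
\E_U\Big[\sum_jv_jm_j\Big]=\frac{e^L-1}L\int w\,\dd\mu,\qquad
\E_U\Big[\sum_j\frac{\rho(v_j)^d}{v_j^\sigma}\Big]=\frac1L\int_0^\infty\frac{\rho(v)^d}{v^{\sigma+1}}\dd v=\frac{W_R}{\sigma L}.
$$
Since $(e^L-1)/L=e^{L/2}\sinh(L/2)/(L/2)\leq\exp(L/2+L^2/24)$, we have
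$((e^L-1)/L)^\sigma/(\sigma L)\leq c_\sigma$. H\"older's inequality and the identity $1-\alpha=\alpha\sigma$ give the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By scaling, we may assume that the moment under consideration equals $1$. We use Proposition \ref{weight} with the values
of $(A,D,r)$ given after Setting \ref{st}, and optimize in $r$ if $m<\infty$.
For (i), take $w=w_*$, let $R\to\infty$ and apply Lemma \ref{cl}.

\vip
For (ii), take $w(x)=(1+\sigma|x|^\tau)/(1+\sigma)$ and $R=N^{1/\tau}$. Then $\int w\,\dd\mu=1$ and
$\int_{|x|>R}|x|^p\dd\mu\leq R^{p-\tau}=N^{-\alpha}$. Moreover, with $y=|x|^\tau$ and since $\sigma>1$,
$$
W_R=(1+\sigma)^\sigma\int_0^N\frac{\sigma y^{\sigma-1}\dd y}{(1+\sigma y)^\sigma}
\leq\frac{(1+\sigma)^\sigma}{\sigma^{\sigma-1}}\int_0^N\frac{\sigma\,\dd y}{1+\sigma y}\leq e\sigma\log(1+\sigma N).
$$
This gives (ii).
\end{proof}

\section{Upper bound along a family of cubes}\label{upper}

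In Sections \ref{upper}, \ref{lower} and \ref{conc}, the norm is arbitrary and $0<p<d/2$. The constant $C_0$ depends only
on $d$, $p$ and the norm. The constants $C$ and those in $O(\cdot)$ may also depend on auxiliary parameters, but never on
$N$ or $\mu$. All of them may change from line to line.

\vip
Let $K=[0,1)^d$. A {\it cube} is a set $Q=x+sK$ with $s>0$. We write $\rho_Q=\sup_{y\in Q}|y|$, and $\mu^Q$ for the law
$\mu$ conditioned on $Q$. Put
$$
e_n=\sup_{\mu\in\cP(K)}\E[\cT_p(\mu_n,\mu)]\qquad\hbox{and}\qquad\beta=\limsup_{n\to\infty}n^\alpha e_n.
$$
By \eqref{four}, \eqref{grid} and the equivalence of norms, $0<\beta<\infty$.

\begin{prop}\label{up}
For each $\e>0$, there is $C$ such that, for all $N\geq1$ and all $\mu$ carried by a countable family of disjoint cubes $Q$,
\begin{align*}
\E[\cT_p(\mu_N,\mu)]\leq{}&\sum_Q\min\Big\{\frac{\beta+\e}{N^\alpha}\lambda(Q)^\alpha\mu(Q)^{1-\alpha},\ C\rho_Q^p\mu(Q)\Big\}\\
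&+C\sum_Q\rho_Q^p\min\Big\{\mu(Q),\sqrt{\mu(Q)/N}\Big\}.
\end{align*}
\end{prop}

\begin{proof}
As in \cite[Lemma 6]{f}, match a mass $\mu_N(Q)\land\mu(Q)$ inside each $Q$, by an optimal coupling of the conditioned
laws, and match the rest arbitrarily. Since $|x-y|^p\leq2^p(|x|^p+|y|^p)$,
$$
\cT_p(\mu_N,\mu)\leq\sum_Q\mu_N(Q)\cT_p((\mu_N)^Q,\mu^Q)+2^p\sum_Q\rho_Q^p|\mu_N(Q)-\mu(Q)|.
$$
Conditioning on $N_Q=N\mu_N(Q)$ and rescaling, we find, with $e_0=0$,
\begin{equation}\label{sub}
\E[\cT_p(\mu_N,\mu)]\leq\frac1N\sum_Q\lambda(Q)^\alpha\E[N_Qe_{N_Q}]
+2^{p+1}\sum_Q\rho_Q^p\min\Big\{\mu(Q),\sqrt{\mu(Q)/N}\Big\}.
\end{equation}
For all $n\geq0$, we have both $ne_n\leq C_0n$ and $ne_n\leq(\beta+\e)n^{1-\alpha}+C\min\{n,\sqrt n\}$. These bounds are
concave in $n$, and $\lambda(Q)^\alpha\leq C_0\rho_Q^p$. The result follows from Jensen's inequality.
\end{proof}

\section{Lower bound along a family of cubes}\label{lower}

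We will glue Kantorovich potentials defined on neighboring cubes. This is possible if they are all close to one common
function, and the next lemma shows that a linear function will do. We write $\nu(\varphi)=\int\varphi\,\dd\nu$. For $\e>0$
and a linear form $\xi$, let $\cF(\e,\xi)$ be the set of pairs of continuous functions $\varphi,\psi:K\to[-\e,\e]$ such that
$$
\varphi(x)-\psi(y)+\xi(x-y)\leq(1+\e)|x-y|^p\qquad\hbox{for all $x,y\in K$}.
$$

\begin{lem}\label{brick}
For each $\e\in(0,1)$, there are $n\geq1$, $\nu\in\cP(K)$ and a linear form $\xi$, with $\xi=0$ if $p\neq1$ and
$\xi\leq|\cdot|$ if $p=1$, such that
$$
\E\Big[\sup_{(\varphi,\psi)\in\cF(\e,\xi)}\big(\nu_n(\varphi)-\nu(\psi)\big)\Big]\geq(1-\e)\beta n^{-\alpha}.
$$
\end{lem}

\begin{proof}
We work along a sequence of integers $N\to\infty$ and of laws $\mu=\mu^{(N)}\in\cP(K)$ such that
$N^\alpha\E[\cT_p(\mu_N,\mu)]\to\beta$. Note that $N^{-1/2}=o(N^{-\alpha})$.

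\vip
Fix $k\geq1$ and cut $K$ into $k^d$ equal cubes $Q$. Proposition \ref{up} implies that
$\liminf\sum_Qk^{-p}\mu(Q)^{1-\alpha}\geq1$. By strict concavity, this sum is at most $1$, with equality only for equal
masses. Therefore
\begin{equation}\label{equi}
\mu(Q)\to k^{-d}\qquad\hbox{for each of these cubes.}
\end{equation}

{\it Case 1: $p>1$.} Let $\pi$ be an optimal coupling of $\mu_N$ and $\mu$. By Kantorovich duality, there are continuous
$\varphi,\psi$ on $\overline K$ with $\varphi(x)-\psi(y)\leq|x-y|^p$, with equality $\pi$-a.e. Moving one sample point changes
$\cT_p(\mu_N,\mu)$ by at most $C_0/N$, so its variance is $O(1/N)$ by the Efron-Stein inequality. By \eqref{equi}, the event
$\{\cT_p(\mu_N,\mu)<k^{-p}\min_Q\mu(Q)\}$ thus has probability $1-O(1/N)$.

\vip
On this event, for each $Q$, there are $y_Q\in Q$ and $x_Q\in K$ with $|x_Q-y_Q|\leq1/k$ and $\varphi(x_Q)\geq\psi(y_Q)$.
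For adjacent cubes $Q,Q'$,
$$
\psi(y_Q)-\psi(y_{Q'})\leq\varphi(x_Q)-\psi(y_{Q'})\leq C_0k^{-p}.
$$
Any two cubes are joined by a chain of length at most $dk$. Subtracting a common constant from $\varphi$ and $\psi$, we may
thus assume that $|\psi(y_Q)|\leq C_0k^{1-p}$ for all $Q$. On $Q$, we have $\varphi\leq\psi(y_Q)+C_0k^{-p}$ and
$\psi\geq\varphi(x_Q)-C_0k^{-p}\geq\psi(y_Q)-C_0k^{-p}$. If $k$ was chosen large enough, then $\varphi\leq\e$ and
$\psi\geq-\e$ on $K$.

\vip
The pair $(\varphi\lor(-\e),\psi\land\e)$ then belongs to $\cF(\e,0)$, and its value is at least $\cT_p(\mu_N,\mu)$. Off the
event, we use the pair $(0,0)$, which loses $O(1/N)$ in expectation. So $n=N$, $\nu=\mu$ and $\xi=0$ are suitable for $N$ large.

\vip
{\it Case 2: $p<1$.} Now $\cT_p(\mu_N,\mu)=\sup_\varphi(\mu_N-\mu)(\varphi)$, over the functions $\varphi$ on $\rd$ with
$\varphi(0)=0$ and $|\varphi(x)-\varphi(y)|\leq|x-y|^p$. Fix a smooth even probability density $\zeta$ supported in $B$, and
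put $\zeta_s=s^{-d}\zeta(\cdot/s)$ and $\varphi_s=\varphi-\varphi*\zeta_s$. Then $|\varphi_s|\leq s^p$, and $\varphi*\zeta_s$ is
$C_0s^{p-1}$-Lipschitz. Hence, with $h=|x-y|$,
$$
|\varphi_s(x)-\varphi_s(y)|\leq h^p\big(1+C_0(h/s)^{1-p}{\bf 1}_{\{h^p<2s^p\}}\big).
$$
Let $\tilde\varphi$ be the average of $\varphi_s$ over the $J$ scales $s=2^{-i}\e^{1/p}$, $i=1,\dots,J$. Then
$|\tilde\varphi|\leq\e$ and, summing a geometric series, $|\tilde\varphi(x)-\tilde\varphi(y)|\leq(1+C_0/J)h^p$. For $J$ large,
$(\tilde\varphi,\tilde\varphi)\in\cF(\e,0)$. Finally, for each fixed $s$,
$$
\E\Big[\sup_\varphi|(\mu_N-\mu)(\varphi*\zeta_s)|\Big]\leq C\int\E|(\mu_N-\mu)*\zeta_s|\,\dd x=O(N^{-1/2}).
$$
Again $n=N$, $\nu=\mu$ and $\xi=0$ are suitable for $N$ large.

\vip
{\it Case 3: $p=1$.} Here the potentials may have a macroscopic slope, which we isolate by zooming in. Let $\cL$ be the set of
$1$-Lipschitz functions on $K$ vanishing at $0$, which is compact for the uniform norm. For $V\subset\cL$, put
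$Z(V)=\sup_{\varphi\in V}(\mu_N-\mu)(\varphi)$. This variable has variance $O(1/N)$, and $Z(\cL)=\cT_1(\mu_N,\mu)$.

\vip
There is $v\in\cL$ such that $\limsup N^\alpha\E[Z(V)]=\beta$ for every neighborhood $V$ of $v$. Otherwise $\cL$ would be
covered by finitely many sets $V_i$ for which this upper limit is less than $\beta$. This is impossible, because
$\E[Z(\cL)]=\E[\max_iZ(V_i)]\leq\max_i\E[Z(V_i)]+O(N^{-1/2})$.

\vip
By Rademacher's theorem, $v$ has a differential $\xi\leq|\cdot|$ at some interior point $x_0$. Choose $k$ so large that
$$
|v(x)-v(x_0)-\xi(x-x_0)|\leq\e/(2k)\qquad\hbox{for all $x\in Q_0$},
$$
where $Q_0$ is the one of the $k^d$ cubes that contains $x_0$. Let $V$ be the ball of $\cL$ with center $v$ and radius
$\e/(2k)$, and pass to a subsequence along which $N^\alpha\E[Z(V)]\to\beta$.

\vip
Put $n_Q=\lceil N\mu(Q)\rceil$ and $z_Q=\E[\sup_{\varphi\in V}((\mu^Q)_{n_Q}-\mu^Q)(\varphi)]$. Split
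$(\mu_N-\mu)(\varphi)$ over the cubes, and add or remove $|N\mu_N(Q)-n_Q|$ independent $\mu^Q$-distributed points in each $Q$.
Since $\cL$ is uniformly bounded, this gives
$$
\E[Z(V)]\leq\sum_Q\mu(Q)z_Q+O(N^{-1/2}).
$$
By \eqref{equi}, $n_Q\sim Nk^{-d}$, so that $z_Q\leq k^{-1}e_{n_Q}\leq(1+o(1))\beta N^{-\alpha}$ for each $Q$. The weights
$\mu(Q)$ sum to $1$ and stay away from $0$. Hence $z_Q\sim\beta N^{-\alpha}$ for {\it every} $Q$. In particular, with
$n=n_{Q_0}$, we have $kz_{Q_0}\sim\beta n^{-\alpha}$.

\vip
Let $h$ be the homothety from $K$ onto $Q_0$, and let $\nu$ be the image of $\mu^{Q_0}$ by $h^{-1}$. For $\varphi\in V$, the
function $\tilde\varphi(y)=k[\varphi(h(y))-v(x_0)-\xi(h(y)-x_0)]$ satisfies $(\tilde\varphi,\tilde\varphi)\in\cF(\e,\xi)$, and
$$
k\big((\mu^{Q_0})_n-\mu^{Q_0}\big)(\varphi)=(\nu_n-\nu)(\tilde\varphi)+(\nu_n-\nu)(\xi).
$$
The last term is centered and does not depend on $\varphi$. So $(n,\nu,\xi)$ is suitable for $N$ large.
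\end{proof}

\begin{prop}\label{low}
For each $\eta>0$, there is $n_1$ with the following property. Let $N\geq1$. Consider finitely many disjoint cubes $Q$,
none having $0$ in its interior, and numbers $m_Q\geq n_1/N$ with $\sum_Qm_Q\leq1$. Then there is a law $\mu$, which is the sum of
a multiple of $\delta_0$ and, for each $Q$, of a measure on $Q$ of mass at most $m_Q$, such that
$$
\E[\cT_p(\mu_N,\mu)]\geq(1-\eta)\frac\beta{N^\alpha}\sum_Q\lambda(Q)^\alpha m_Q^{1-\alpha}.
$$
\end{prop}

\begin{proof}
{\it Step 1: the law.} Fix small $g,\e>0$, take $(n,\nu,\xi)$ from Lemma \ref{brick}, and set $n_1=n(d/\e)^d$. Cut each $Q$
into $j_Q^d$ equal cubes, where $j_Q=\lfloor(Nm_Q/n)^{1/d}\rfloor$, so that
\begin{equation}\label{round}
(1-\e)Nm_Q\leq nj_Q^d\leq Nm_Q.
\end{equation}
Call $S_i$ all the small cubes thus obtained, and $s_i$ their sides. Let $S_i'$ be the cube concentric with $S_i$ of side
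$t_i=(1-2g)s_i$, and let $h_i$ be the homothety from $K$ onto $S_i'$. We define $\mu$ by putting on each $S_i'$ the image of
$(n/N)\nu$ by $h_i$, and the remaining mass at $0$.

\vip
{\it Step 2: the potentials.} Given pairs $(\varphi_i,\psi_i)\in\cF(\e,\xi)$, set $\varphi(0)=\psi(0)=0$ and
$$
\varphi=\xi+t_i^p\,\varphi_i\circ h_i^{-1},\qquad\psi=\xi+t_i^p\,\psi_i\circ h_i^{-1}\qquad\hbox{on $S_i'$}.
$$
If $x,y$ lie in the same $S_i'$, then $\varphi(x)-\psi(y)\leq(1+\e)|x-y|^p$ by scaling, because $\xi=0$ or $p=1$.
If one of them lies in $S_i'$ and the other is $0$ or lies in another $S_j'$, then $gs_i\leq C_0|x-y|$. Since
$\xi(x-y)\leq|x-y|^p$ and $|\varphi_i|,|\psi_i|\leq\e$, we get in all cases
$$
\varphi(x)-\psi(y)\leq\Lambda|x-y|^p,\qquad\hbox{where}\quad\Lambda=1+\e+C_0\e g^{-p}.
$$
Thus $\Lambda\cT_p(\mu_N,\mu)\geq\mu_N(\varphi)-\mu(\psi)$.

\vip
{\it Step 3.} We optimize each pair separately, and take expectations. As $(\mu_N-\mu)(\xi)$ is centered,
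$$
\Lambda N\,\E[\cT_p(\mu_N,\mu)]\geq\sum_it_i^p\,
\E\Big[\sup_{(\varphi_i,\psi_i)\in\cF(\e,\xi)}\Big(\sum_{l=1}^{N'}\varphi_i(Y_l)-n\nu(\psi_i)\Big)\Big],
$$
where $N'$ is Binomial$(N,n/N)$ and independent of the i.i.d. $\nu$-distributed sequence $(Y_l)$. Replacing $N'$ by $n$
changes the last expectation by at most $\e\E|N'-n|\leq\e\sqrt n\leq\e n^{1-\alpha}$. It is therefore at least
$((1-\e)\beta-\e)n^{1-\alpha}$. Moreover, by \eqref{round},
$$
n^{1-\alpha}\sum_{i:S_i\subset Q}s_i^p=\lambda(Q)^\alpha(nj_Q^d)^{1-\alpha}\geq(1-\e)\lambda(Q)^\alpha(Nm_Q)^{1-\alpha}.
$$
This gives the desired bound with the constant $\Lambda^{-1}(1-2g)^p(1-\e)((1-\e)\beta-\e)$. It exceeds $(1-\eta)\beta$ if we
choose first $g$, and then $\e$, small enough.
\end{proof}

\section{Conclusion for the worst cases}\label{conc}

\begin{proof}[Proof of Theorem \ref{t2}]
{\it Step 1: proof of (i).} Consider the cubes of side $1/k$ with vertices in $k^{-1}\zz^d$. Apply Proposition \ref{up} to
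those that meet $B$, together with the inequality $\sum\lambda(Q)^\alpha\mu(Q)^{1-\alpha}\leq(\sum\lambda(Q))^\alpha$. Apply
Proposition \ref{low}, with equal masses, to those contained in $B$. Letting $N\to\infty$ and then $k\to\infty$, we obtain
(i) with $b=\beta\lambda(B)^\alpha$.

\vip
{\it Step 2: a common upper bound.} We build a partition $\cV_k$ of $\rd$. Generation $0$ consists of $[-1,1)^d$, cut into
cubes of side $1/k$. Generation $j\geq1$ consists of $[-2^j,2^j)^d\setminus[-2^{j-1},2^{j-1})^d$, cut into cubes of side
$2^{j-1}/k$. Each generation has at most $(4k)^d$ cubes.

\vip
Fix $a,\e\in(0,1)$, let $q$ range over a compact subset of $(p,\infty)$, and put $w(x)=a+(1-a)|x|^q$. Each $Q\in\cV_k$ has
diameter at most $C_0(1\lor\inf_Q|x|)/k$. So we can fix $k$ such that $\sup_Qw\leq(1+\e)\inf_Qw$ for all $Q\in\cV_k$.

\vip
Let $\cM_q(\mu)\leq1$. Then $\int w\,\dd\mu\leq1$, and the cubes of generation $j$ satisfy $\rho_Q\leq C2^j$ and
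$\mu(Q)\leq C2^{-jq}$. In the first minimum of Proposition \ref{up}, we use the first term if $2^j\leq N^{1/q}$, and the second
term otherwise. H\"older's inequality with the weights $\inf_Qw$ then gives
\begin{equation}\label{common}
\cE_{N,q}\leq\frac{(\beta+\e)(1+\e)}{N^\alpha}\Big(\int_{|x|\leq CN^{1/q}}w^{-\sigma}\dd x\Big)^\alpha+CR_{N,q},
\end{equation}
where $R_{N,q}=\sum_{j\geq0}2^{jp}\min\{2^{-jq},2^{-jq/2}N^{-1/2}\}$. This remainder is nonincreasing in $q$. Splitting the
sum at $2^j=N^{1/q}$ shows that
\begin{equation}\label{rem}
R_{N,q}=O(N^{p/q-1}),\qquad\hbox{locally uniformly in $q\in(p,2p)$}.
\end{equation}
Note that $\tau\in(p,2p)$ and that $p/\tau-1=-\alpha$.

\vip
{\it Step 3: proof of (ii).} Since $q>\tau$, we have $R_{N,q}=o(N^{-\alpha})$. With $a=1-\tau/q$, \eqref{common} and
Lemma \ref{cl} give $\limsup N^\alpha\cE_{N,q}\leq b\,\Theta_{d,p,q}$.

\vip
Conversely, fix an integer $L$, cut $[-L,L)^d$ into cubes of side $1/k$, and put $m_Q=\int_Qf_*>0$. As $k\to\infty$,
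$\sum_Qm_Q\rho_Q^q$ tends to $\int_{[-L,L)^d}|x|^qf_*<1$. So for $k$ large, and then $N$ large, Proposition \ref{low} applies
and provides a law with $\cM_q(\mu)\leq1$. By H\"older's inequality,
$\lambda(Q)^\alpha m_Q^{1-\alpha}\geq\int_Qf_*^{1-\alpha}$. Hence
$\liminf N^\alpha\cE_{N,q}\geq\beta\int_{[-L,L)^d}f_*^{1-\alpha}$, which tends to $b\,\Theta_{d,p,q}$ as $L\to\infty$.

\vip
{\it Step 4: upper bound in (iii).} Now $q=q_N\to\tau$. Put $T=N^{d/q}$ and
$$
I=\int_1^Tt^{-q/\tau}\dd t,\qquad J=I\,T^{q/\tau-1}=\int_{1/T}^1t^{-q/\tau}\dd t.
$$
By Fatou's lemma, both $I$ and $J$ tend to infinity. Consequently, for each fixed $C>1$,
\begin{equation}\label{ends}
\sup_{t_0\in[1,T]}\int_{t_0/C}^{Ct_0}t^{-q/\tau}\dd t=O(1+T^{1-q/\tau})=o(I).
\end{equation}
By \eqref{rem}, $N^\alpha R_{N,q}=O((T^{1-q/\tau})^\alpha)=o(I^\alpha)$. Since $|x|^{-q\sigma}=(|x|^d)^{-q/\tau}$, the integral in
\eqref{common} is at most $\lambda(B)[a^{-\sigma}+(1-a)^{-\sigma}(I+o(I))]$, by \eqref{ends}. Letting $N\to\infty$ and then
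$a,\e\to0$, we get $\limsup(N/I)^\alpha\cE_{N,q}\leq b$.

\vip
{\it Step 5: lower bound in (iii).} We truncate a little before $T$, so that each cube receives many points. Put
$\gamma=J^{-d/p}$. Then
$$
\int_\gamma^1t^{-q/\tau}\dd t\leq\gamma^{-|1-q/\tau|}\log(1/\gamma)=o(J),\qquad\hbox{whence}\qquad
\int_1^{\gamma T}t^{-q/\tau}\dd t\sim I.
$$
Keep the cubes of $\cV_k$ contained in $\{1\leq|x|^d\leq\gamma T\}$, where $k$ is fixed so large that
$\rho_Q^q\leq(1+\e)\inf_Q|x|^q$ for each of them. Their union $\Omega$ contains $\{C\leq|x|^d\leq\gamma T/C\}$. By \eqref{ends},
$Z:=\int_\Omega|x|^{-q\sigma}\dd x\sim\lambda(B)I$. Put
$$
f(x)=\frac{|x|^{-qd/p}}{(1+\e)Z}\qquad\hbox{and}\qquad m_Q=\int_Qf.
$$
Since $d/p=\sigma+1$, we have $\sum_Qm_Q\rho_Q^q\leq1$. Since $q\to\tau>p$, we have $\sum_Qm_Q=O(1/I)$. Finally, each cube has
side at least $\rho_Q/C$, and $NT^{1-q/p}=T^{1-q/\tau}$, so that
$$
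Nm_Q\geq\frac{N(\gamma T)^{1-q/p}}{CI}=\frac{\gamma^{1-q/p}}{CJ}=\frac1CJ^{(d/p)(q/p-1)-1}.
$$
This tends to infinity, because the last exponent tends to $p/(d-p)$. So Proposition \ref{low} applies for $N$ large, and
$$
N^\alpha\cE_{N,q}\geq(1-\eta)\beta\int_\Omega f^{1-\alpha}=(1-\eta)(1+\e)^{\alpha-1}\beta Z^\alpha.
$$
Hence $\liminf(N/I)^\alpha\cE_{N,q}\geq b$. When $q=\tau$, we have $I=\sigma\log N$, which gives the last assertion.
\end{proof}

\section{The planar case}\label{plane}

\begin{proof}[Proof of Theorem \ref{t3}]
Now $\alpha=1/2$, and the constant $\beta$ is replaced by the function $\beta_t=\max_{n\leq t}\sqrt n\,e_n$. It tends to infinity,
by the lower bound of Ajtai-Koml\'os-Tusn\'ady \cite{akt} for the uniform law. Thus all errors of order $N^{-1/2}$ are
negligible with respect to $\beta_NN^{-1/2}$.

\vip
{\it Step 1: $\beta_{cN}\sim\beta_N$ for each $c\in(0,1)$.} Apply \eqref{sub} to a sample of size $n\leq N$ and to $K$ cut into
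$k^2$ squares. We have $\sum_Q\sqrt{N_Q}\leq k\sqrt n$, and the squares with $N_Q>cN$ contribute at most
$n/\sqrt{cN}\leq\sqrt{n/c}$ to this sum. Hence
$$
\beta_N\leq\beta_{cN}+\frac{\beta_N}{k\sqrt c}+C_0k.
$$
Divide by $\beta_N$, let $N\to\infty$ and then $k\to\infty$.

\vip
{\it Step 2: upper bounds.} Since $N_Qe_{N_Q}\leq\beta_N\sqrt{N_Q}$, Proposition \ref{up} holds with $\beta_N$ in place of
$\beta+\e$. Moreover, $R_{N,q}=O(N^{-1/2})$ because $q>2$. Steps 1 to 3 of Section \ref{conc} then give
\begin{equation}\label{pl}
\cE_{N,\infty}\leq(1+o(1))\beta_N\sqrt{\lambda(B)/N},\qquad
\cE_{N,q}\leq(1+o(1))\beta_N\sqrt{\lambda(B)/N}\;\Theta_{2,1,q}.
\end{equation}

{\it Step 3: lower bounds.} Call $N$ a record if $\sqrt N\,e_N=\beta_N$. Along any sequence of records tending to infinity, choose laws
with $\E[\cT_1(\mu_N,\mu)]\sim\beta_NN^{-1/2}$. The proofs of \eqref{equi} and of Case 3 of Lemma \ref{brick} apply, with all
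expectations normalized by $\beta_NN^{-1/2}$. Indeed, they use only Proposition \ref{up}, the bound
$e_n\leq\beta_Nn^{-1/2}$ for $n\leq N$, and the fact that $N^{-1/2}$ is negligible. So, along a subsequence, the conclusion of
Lemma \ref{brick} holds with $\beta_N$ in place of $\beta$ and with some $n\leq N$.

\vip
As the sequence was arbitrary, this conclusion holds for every large record. It then holds for every large $N$, by considering the
last record up to $N$.

\vip
The lower bounds in Steps 1 and 3 of Section \ref{conc} use cubes and masses that do not depend on $N$. Given these, and $\e$, take
$c\in(0,1)$ with $c\,(2/\e)^2\leq\min_Qm_Q$. We run the proof of Proposition \ref{low} with the triple $(n,\nu,\xi)$ attached to
$\lfloor cN\rfloor$, for which $n_1\leq N\min_Qm_Q$. This gives its conclusion with $\beta_{cN}\sim\beta_N$ in place of $\beta$.
Both bounds in \eqref{pl} are therefore asymptotic equalities, and their ratio gives the limit. The closed form of
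$\Theta_{2,1,q}$ follows from the reflection formula.
\end{proof}

\end{document}
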